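# Multi-type random game dynamics: the number of cyclic limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the turn-by-turn dynamics of Vyas, Das, Kavitha and Roy, players of $n$ types arrive at random and best respond, once, to the empirical distribution of earlier choices. With three or more actions, this distribution may approach a cycle of the associated differential inclusion. We ask how many such cycles one game can have, when the utilities are affine and satisfy two generic nondegeneracy conditions.

For three actions we answer the question up to lower-order terms. There are at most $2n^2-n$ attracting cycles, and an open set of games has $2n^2-O(n^{5/3})$ of them, although a game has only $O(n)$ parameters. The largest number of isolated cycles that cross the borders transversally, attracting or not, is $(4+o(1))n^2$.

For four actions there is no bound in terms of $n$: thirteen types allow arbitrarily many attracting cycles. Every attracting cycle that we construct is the limit set of the random dynamics with positive probability.

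## 1. Introduction

Processes driven by best responses need not settle at an equilibrium. Shapley [2] found a game in which fictitious play approaches a polygon, and such polygons are well understood in rock–paper–scissors games [3]. A parallel line of work studies similar piecewise linear equations as models of biological control [4]. In both, the usual problem is to decide whether a given sequence of choices is realized by a stable cycle; see [5] for a recent treatment.

Vyas, Das, Kavitha and Roy [1] study a heterogeneous population whose members arrive in random order and choose only once. Using [6], they show that the limit set of the empirical distribution is internally chain transitive (ICT) for a differential inclusion (DI). With two actions they obtain convergence to a point. With more actions and affine utilities, they construct cyclic ICT sets and give a graph test for their possible presence.

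When several attracting cycles coexist, the random arrivals decide which one is observed. It is therefore natural to ask *how many cyclic limits a population with $n$ types can have*. This is an analogue of the second part of Hilbert's sixteenth problem [7], with the number of types in place of the degree. For affine utilities satisfying the generic conditions **N.1**–**N.2** below, we establish the following.

- With three actions, there are at most $2n^2-n$ attracting cycles. This includes cycles that slide along borders or pass through their intersections.
- The bound is asymptotically sharp: $2n^2-O(n^{5/3})$ attracting cycles occur on an open set of games.
- With three actions, the largest number of isolated crossing cycles (the cycles considered in [1]) is $(4+o(1))n^2$.
- With four actions and thirteen types, the number of attracting cycles is unbounded.
- Each attracting cycle in our constructions is the limit set of the random dynamics with positive probability.

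The upper bound assigns to each attracting cycle its own point where borders meet. For the lower bound, the obstacle is that about $n^2$ cycles must be controlled by $O(n)$ parameters. We use the fact that crossing two borders in opposite orders has different effects at second order in the masses. A grid of borders then makes the return map follow a polygonal approximation of a parabola, and every grid point produces two cycles.

We know of no earlier bound on the number of cycles in terms of the number of types. Bounds in terms of the number of switching lines were recently obtained for piecewise linear Liénard systems [8, 9]. The lines there are parallel, whereas parallel borders produce no attracting cycle in our planar systems.

Several of our tools are known. Linear fractional return maps appear in [1, 3, 4], and creating cycles by perturbing a center is classical [7]. Lemma 1 is an elementary planar relative of the region counts in [10]. The four-action construction uses the principle that weak dissipation turns elliptic orbits into attractors [11]. Infinitely many periodic orbits are known for fictitious play [12], and infinitely many attractors for piecewise linear maps [13]. Our task there is to realize many *attracting* cycles in a game of fixed size, in the lowest possible dimension. Finally, Theorem 4 is an instance of the attainability principle of [14].

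## 2. Turn-by-turn dynamics and their cycles

There are $k$ actions and $n$ types. Type $\theta$ has mass $\alpha_\theta>0$, where $\sum_\theta\alpha_\theta=1$. It has a menu $\mathcal A_\theta\subset\{1,\dots,k\}$ and affine utilities $u_\theta(a,\omega)$, where $\omega$ is the aggregate distribution of actions. A type with a single action is called *committed*; it behaves like the "prefer" type of [1].

We drop the last coordinate of $\omega$. Thus action $a<k$ is represented by the unit vector $e_a\in\mathbb R^{k-1}$, and action $k$ by $e_k=0$. The utilities extend to all of $\mathbb R^{k-1}$.

At turn $t+1$, a type is drawn independently according to $(\alpha_\theta)$. The player chooses an action $A(t+1)$ that maximizes $u_\theta(\cdot,W(t))$, taking the smallest index in a tie, and

$$W(t+1)=W(t)+\frac{1}{t+1}\big(e_{A(t+1)}-W(t)\big),\qquad t\ge0. \tag{1}$$

The associated DI is

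$$\dot\omega\in B(\omega)-\omega,\qquad B(\omega):=\sum_\theta\alpha_\theta\,\mathrm{co}\Big\{e_a: a\in\operatorname*{Arg\,max}_{a'\in\mathcal A_\theta}u_\theta(a',\omega)\Big\}. \tag{2}$$

Its rest points are the aggregate mean-field equilibria of [1].

A *border* is a set $\{u_\theta(a,\cdot)=u_\theta(a',\cdot)\}$ with $a\ne a'$. A *region* $Q$ is a nonempty set defined by prescribing a unique best action for every type. It is open and convex, and $B$ takes a single value $b_Q$ on it, called its *target*. Inside $Q$, solutions move along straight lines toward $b_Q$. Let $\Sigma$ be the set of points where some type has several best actions.

**Assumptions:** The following conditions correspond to the standing assumptions of [1]. They hold for almost all utility coefficients.

**N.1** Every border is a hyperplane or is empty, and nonempty borders with different labels $(\theta,\{a,a'\})$ are different.

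**N.2** No target lies on a border.

A point of $\Sigma$ is a *simple tie* if only one type has several best actions there, and that type has exactly two. Near such a point, a border $\{h=0\}$ with $h$ affine separates two regions, with targets $b^-$ and $b^+$. If

$$h(b^-)\,h(b^+)>0, \tag{3}$$

then solutions cross the border immediately, and they are locally unique in both directions of time. The DI (2) agrees with that of [1] in the regions and at simple ties.

**Definition 1 [Cycles].** A *cycle* is the image of a periodic solution of (2) that is injective over one period. It is *attracting* if it is Lyapunov stable and all solutions starting near it converge to it. It is a *crossing cycle* if it meets $\Sigma$ in finitely many points, each a simple tie satisfying (3).

Every cycle is an ICT set and lies in the simplex. The cycles of [1, Theorem 4] are crossing cycles.

A crossing cycle has a smooth return map, which depends smoothly on the masses and utility coefficients. We call the cycle *isolated* if it gives an isolated fixed point of this map. We call it *linearly stable* if all its multipliers have modulus below one, and *linearly repelling* if all have modulus above one. Both kinds persist under small changes of the game, by the implicit function theorem. A linearly stable cycle is attracting.

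## 3. The number of cyclic limits

With two actions there are no cycles, since the state space is a line.

### 3.1 Games with three actions: upper bound

Let $k=3$ and assume **N.1**–**N.2**. A *vertex* is a point of $\Sigma$ that is not a simple tie. Let $V$ be the number of vertices. All proofs of this subsection are in Appendix A.

**Lemma 1.** We have $V\le 2n^2-n$. If every menu has at most two actions, then $V\le\binom n2$.

An *edge* is a connected component of $\Sigma$ with the vertices removed. The sign of $h(b^-)h(b^+)$ is constant along an edge. We call the edge *crossing* if the sign is positive and *sliding* if it is negative.

**Lemma 2.** A cycle meets each crossing edge at most once. A cycle that contains no vertex is a crossing cycle.

Let $\mathcal F$ be a finite family of cycles, each attracting or crossing. No solution can leave a member of $\mathcal F$, by stability or by uniqueness respectively. Hence the members are pairwise disjoint Jordan curves.

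The *children* of $C\in\mathcal F$ are the outermost members of $\mathcal F$ inside $C$. The *zone* $Z(C)$ is the open set inside $C$ and outside its children. We say that $C$ *owns* the vertices in $C\cup Z(C)$. No vertex has two owners.

**Lemma 3 [Cycles that own no vertex].** Suppose that $C\in\mathcal F$ owns no vertex, and that each child of $C$ is a crossing cycle or owns at most one vertex. Let $C$ cross an edge $E$ at $p$. Then there is a segment $(p,q)\subset E\cap Z(C)$, with $q$ on a child $C'$, such that:

(i) solutions from $(p,q)$ follow the same sequence of edges as $C$, and their return map is a linear fractional bijection of $(p,q)$ that fixes $p$ and $q$;

(ii) if $C'$ is a crossing cycle, it also follows this sequence of edges.

**Theorem 1 [Upper bound].** A three-action game satisfying **N.1**–**N.2** has at most $V\le2n^2-n$ attracting cycles. It has at most $2V$ isolated crossing cycles.

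For $n=1$, the first bound is attained by the Shapley triangle [3].

### 3.2 Games with three actions: the bound is asymptotically sharp

All proofs of this subsection are in Appendix B. The first lemma lets us construct vector fields instead of games.

**Lemma 4 [Realization].** Let $b:\mathbb R^{k-1}\to\mathbb R^{k-1}$ be a constant plus $N$ terms, each of the form

$$\mu\, e_a\mathbf 1_{\{\ell>0\}}\quad(\mu\ne0,\ a<k)\qquad\text{or}\qquad \mu\big(e_1\mathbf 1_{\{\ell<0\}}+e_2\mathbf 1_{\{\ell>1\}}\big)\quad(\mu>0),$$

where $k\ge3$ and $\ell$ is a nonconstant affine function. Then an affine change of coordinates turns $\dot x=b(x)-x$ into the dynamics of a game with $N+k$ types, in which every action has a committed type.

Fix an integer $K\ge2$, independent linear forms $\phi,\psi$ on $\mathbb R^2$, and vectors $v,v'$. Suppose that

$$K\phi(\xi)+\psi(\xi)=\beta_1\xi_1+\beta_2\xi_2\ \text{ with }\beta_1,\beta_2>0,\qquad \Gamma:=\phi(v)\phi(v')-\frac{\psi(v)\psi(v')}{K^2}\ne0. \tag{4}$$

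Consider the system

$$\dot\xi=\lambda\begin{pmatrix}-\beta_2\operatorname{sgn}(\xi_2-c_2)\\ \ \ \beta_1\operatorname{sgn}(\xi_1-c_1)\end{pmatrix}+\varepsilon\sum_{i=0}^{K-1}\Big(v\mathbf 1_{\{\phi(\xi)>i\}}+v'\mathbf 1_{\{\psi(\xi)>i\}}\Big)+\sum_{l=1}^2\tau_l\,e_1\mathbf 1_{\{\xi_1>a_l\}}-\rho\,\xi. \tag{5}$$

The first term is a center whose orbits are rhombi. The second adds a $K\times K$ grid of weak borders, and the third provides two tuning parameters.

**Lemma 5 [Two cycles per grid point].** Assume (4). There are $\lambda\ne0$, $c\in\mathbb R^2$, $a_1,a_2\in\mathbb R$ and functions $\tau_l(\varepsilon)=O(\varepsilon)$ with the following property. For $\rho=\varepsilon^2$ and all small $\varepsilon>0$, system (5) has at least $K^2$ linearly stable and $K^2$ linearly repelling crossing cycles. These cycles are nested and lie in a bounded set independent of $\varepsilon$.

We apply this lemma simultaneously at all intersections of many bundles of parallel borders.

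**Theorem 2 [Sharpness].** There is an absolute constant $C_0$ such that, for all large $n$, a nonempty open set of three-action games with $n$ types has at least $2n^2-C_0n^{5/3}$ linearly stable crossing cycles, and at least that many linearly repelling ones. Openness refers to the masses and utility coefficients, with the menus fixed. Every action has a committed type in these games.

An open set contains games satisfying **N.1**–**N.2**. Theorems 1 and 2 therefore give, among such games,

$$\max\#\{\text{attracting cycles}\}=2n^2-O(n^{5/3}),\qquad \max\#\{\text{isolated crossing cycles}\}=4n^2-O(n^{5/3}).$$

**Remarks:** The following variants are also proved in Appendix B.

(i) If all menus have at most two actions, the two maxima are $n^2/2-O(n^{5/3})$ and $n^2-O(n^{5/3})$.

(ii) Many cycles do not require many equilibria. For every $K\ge2$, some three-action game with at most $2K+7$ types has a unique aggregate equilibrium and at least $K^2$ nested attracting cycles.

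### 3.3 Games with four actions

Theorem 1 has no counterpart with one more action (proof in Appendix C).

**Theorem 3 [No bound with four actions].** For every $q$, a nonempty open set of games with four actions and thirteen types has at least $q$ linearly stable crossing cycles. Nine types have two actions each. The other four are committed, one to each action.

### 3.4 Connection with the random dynamics

Being ICT is only a necessary condition for being a limit of (1). The next result shows that the stable cycles of Theorems 2 and 3 all occur (proof in Appendix D).

**Theorem 4 [Stable cycles are limits].** Suppose that every action has a committed type. Then each linearly stable crossing cycle is, with positive probability, exactly the limit set of $W(t)$.

## 4. Conclusions

For nondegenerate affine games with $n$ types, the largest number of attracting cycles is zero with two actions and $(2+o(1))n^2$ with three. With four actions it is unbounded once $n\ge13$. In the three-action case, asymptotically every intersection of borders can support its own attracting cycle.

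We have not determined the exact three-action maximum, or the least number of types needed in Theorem 3. We also leave open whether a single four-action game can have infinitely many attracting cycles.

## Appendix A. Proofs for the upper bound

**Proof of Lemma 1:** Let $\Sigma_\theta$ be the set where type $\theta$ has several best actions. By **N.1**, it consists either of at most two parallel lines, or of three rays from an apex that bound three convex sectors. A vertex is an apex or a point common to two of these sets. It thus suffices to prove $|\Sigma_\theta\cap\Sigma_{\theta'}|\le4$ for $\theta\neq\theta'$, since $n+4\binom n2=2n^2-n$.

On a line that is not a border of $\theta'$, the utilities of $\theta'$ restrict to at most three distinct affine functions. Their maximum has at most two breakpoints, so the line meets $\Sigma_{\theta'}$ at most twice. This settles the case where one of the two sets consists of lines. It also settles the case where one apex lies on the other set, because each of its three rays then contributes at most one more point.

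In the remaining case, two triples of rays cross properly at $j$ points. With a point at infinity, they form a connected plane graph with $j+3$ vertices and $2j+6$ edges, hence $j+5$ faces. Each face is the intersection of a sector of $\theta$ and a sector of $\theta'$. Therefore $j+5\le9$.

For menus of size at most two, each $\Sigma_\theta$ is at most one line, so $V\le\binom n2$. ∎

For a sliding edge $E$, let $b_E$ be the point where the segment $[b^-,b^+]$ meets the line of $E$. A solution that stays in $E$ satisfies

$$\dot\omega=b_E-\omega. \tag{A.1}$$

Conversely, (A.1) gives solutions of (2) on the closure of $E$.

**Proof of Lemma 2:** A cycle crosses a crossing edge at isolated points, always in the same direction. As a point moves along the edge, the winding number of the cycle about it therefore changes by one at each intersection, always with the same sign. The winding number of a Jordan curve takes only two consecutive values. Hence there is at most one intersection.

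Suppose that a cycle meets a sliding edge $E$. If both adjacent velocities point toward $E$, the solution cannot leave $E$ before reaching an endpoint. Its motion (A.1) is monotone, so periodicity forces it to reach an endpoint, which is a vertex. If both velocities point away from $E$, the same argument applies in reversed time. A cycle without vertices thus meets only crossing edges, each at most once. ∎

**Proof of Lemma 3:** By Lemma 2, $C$ is a crossing cycle.

**Step 1: A zone without vertices meets no sliding edge.** Otherwise, some component of the intersection is an open segment with both ends on members of $\mathcal F$. At one end at least, the velocity (A.1) points into the segment. This gives a solution leaving a member of $\mathcal F$, which is impossible.

**Step 2: No solution starting in $Z(C)$ reaches its boundary.** A crossing cycle cannot be reached from its complement, by backward uniqueness. It remains to consider a child $C'$ that contains a vertex $v$. By hypothesis, $v$ is the only vertex in the open set $U=Z(C)\cup C'\cup Z(C')$.

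Suppose that a sliding edge $E'$ meets $U$. By Step 1, $E'\cap U=E'\cap C'$. This set is open and closed in $E'$, so $C'$ contains $E'$ and its two endpoints. That is a contradiction. Thus all edges meeting $U$ are crossing edges, and $C'$ is a polygon by Lemma 2. Backward uniqueness holds on $C'\setminus\{v\}$, so we need only examine solutions arriving at $v$.

The edges at $v$ divide a small disc into convex sectors. Call a sector *inward* if solutions enter it through both sides, and *outward* if they leave it through both sides. Going around $v$ shows that the two kinds are equally numerous.

A sector has the form $\{h_1>0,h_2>0\}$, with $h_1,h_2$ affine and zero at $v$. If its target is $b$, it is inward exactly when $h_1(b),h_2(b)>0$. This is exactly the condition for a straight solution to leave $v$ into the sector. Likewise, it is outward exactly when a straight solution arrives at $v$ from it. In each case that solution is unique.

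The polygon $C'$ leaves $v$ once, and no solution leaves $C'$. Hence there is exactly one inward sector, and so exactly one outward sector. A solution in the punctured disc cannot pass through the inward sector, so it crosses only finitely many edges. If it arrives at $v$, its last piece is therefore the straight solution in the outward sector. That piece belongs to $C'$, which proves the claim.

**Step 3: The return map.** Let $C$ cross the edges $E_1=E,\dots,E_l$ at $p_1=p,\dots,p_l$, with indices modulo $l$. Let $Q_i$ be the region traversed from $p_i$ to $p_{i+1}$. Let $I_i=(p_i,q_i)$ be the component of $E_i\cap Z(C)$ adjacent to $p_i$. The zone has no vertex, so $q_i$ lies on its boundary. By Lemma 2, $q_i\notin C$, so $q_i$ lies on a child.

The target of $Q_i$ lies strictly beyond the line of $E_{i+1}$. Hence the solution from $x\in I_i$ crosses $Q_i$ and exits at a point $\pi_i(x)$. By convexity, $\pi_i$ is continuous. By Step 2, $\pi_i(I_i)$ is a connected subset of $\Sigma\cap Z(C)$. It accumulates at $p_{i+1}$, so $\pi_i(I_i)\subset I_{i+1}$.

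Now follow a point of $I_{i+1}$ backward through $Q_i$. It stays in the bounded set $Z(C)$, since no solution leaves a member of $\mathcal F$. It therefore reaches $\partial Q_i$, and the same connectedness argument places it in $I_i$. Thus $\pi_i:I_i\to I_{i+1}$ is a bijection.

The map $\pi_i$ is the central projection from $b_{Q_i}$ between two lines that do not contain $b_{Q_i}$. Hence $P=\pi_l\circ\dots\circ\pi_1$ is linear fractional. It maps $I_1$ onto itself and fixes $p_1$, so it also fixes $q=q_1$. This proves (i).

If the child through $q_1$ is a crossing cycle, then $q_1\in E_1$. By continuity, the child next reaches $q_2$, which is then not a vertex, and so on. This proves (ii). ∎

**Proof of Theorem 1:** Let $\mathcal F$ be any finite family of attracting cycles, and suppose that $C\in\mathcal F$ owns no vertex. We claim that some child of $C$ owns at least two.

Otherwise Lemma 3 applies. A linear fractional bijection of $(p,q)$ fixing both ends either is the identity or drives every point toward the same end. In the first case, $C$ does not attract nearby solutions. In the second, one of $C$ and $C'$ is not Lyapunov stable. This proves the claim.

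Different cycles have different children. Hence the members of $\mathcal F$ own at least $|\mathcal F|$ vertices in total, and $|\mathcal F|\le V$.

Next let $\mathcal F$ be a finite family of isolated crossing cycles. If $C$ owns no vertex, Lemma 3 gives a child $C'$ with the same linear fractional return map $P$. If $C'$ also owned no vertex, a second application would give a third fixed point of $P$. Then $P$ would be the identity, contrary to isolation. So every member without a vertex has a child with one, and $|\mathcal F|\le2V$. ∎

## Appendix B. Proofs for the lower bound

**Proof of Lemma 4:** Off the border, $\mathbf 1_{\{\ell>0\}}=1-\mathbf 1_{\{-\ell>0\}}$. We may therefore assume that all coefficients $\mu$ are positive. Let $b_0$ be the constant term, and put $\omega=(1/k,\dots,1/k)+\delta x$.

Represent each term by a type of mass $\delta\mu$. For a term of the first form, use the menu $\{a,k\}$ with utilities $\ell$ and $0$. For one of the second form, use the menu $\{1,2,k\}$ with utilities $-\ell$, $\ell-1$ and $0$.

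For each $a<k$, add a type committed to $a$ with mass $1/k+\delta b_0^a$. Commit the remaining mass to action $k$. All masses are positive for small $\delta>0$, and the target at $\omega$ is $(1/k,\dots,1/k)+\delta b(x)$. ∎

**Proof of Lemma 5:** Constants in $O(\cdot)$ may depend on all fixed data, including $K$.

**Step 1: The unperturbed center.** For $c_1,c_2<0$, set

$$R_0=\beta_1|c_1|+\beta_2|c_2|,\qquad R(\xi)=\beta_1|\xi_1-c_1|+\beta_2|\xi_2-c_2|-R_0.$$

When $\varepsilon=\tau_1=\tau_2=\rho=0$, the orbits are the rhombi $\{R=r\}$, with period $4(r+R_0)/(|\lambda|\beta_1\beta_2)$. In the quadrant at $c$ that contains the origin, $R=K\phi+\psi$ and the velocity is $u=\lambda(-\beta_2,\beta_1)$. In particular, $\psi(u)=-K\phi(u)\ne0$.

The rhombus $\{R=0\}$ passes through the origin. Choose the ratio $c_1/c_2$ so that the lines $\phi=0$ and $\psi=0$ miss its corners; only finitely many ratios fail. Choose distinct $a_1,a_2>c_1$ so that the lines $\xi_1=a_l$ cut this rhombus, avoiding its corners and its intersections with those two lines.

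Now multiply $c,a_1,a_2$ by a large common factor. In the annulus $-2\le R\le K^2+1$, all switching lines of (5) are then crossed transversally. The only points of the annulus on two switching lines are the grid points $\{\phi=i,\psi=j\}$. Their levels are

$$R=Ki+j,\qquad 0\le i,j<K.$$

Thus each integer from $0$ to $K^2-1$ is the level of exactly one grid point.

**Step 2: The branches of the return map.** Use the section $\{\xi_2=c_2,\ \xi_1>c_1\}$, with coordinate $r=R$. For $s=0,\dots,K^2$, all rhombi with level in $(s-1,s)$ cross the switching lines in the same order.

Let $P_s(r;\varepsilon,\tau,\rho)$ be the composition, in this order, of the projections from each line to the next along the intervening field. For bounded $r$ and small parameters, $P_s$ is analytic in all its arguments. It equals $r$ when the parameters vanish, and it is affine in $r$ when $\rho=0$. For small parameters, it is the true return map on $[s-\frac9{10},s-\frac1{10}]$.

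Its first derivatives at zero parameters are obtained by integrating the perturbation of $\dot R$ over one rhombus. We have $\nabla R\cdot(\xi-c)=r+R_0$, and $\nabla R$ has integral zero over a period. This gives

$$\partial_\rho P_s=-\frac{4(r+R_0)^2}{|\lambda|\beta_1\beta_2},\qquad \partial_{\tau_l}P_s=\frac{2\big(r+R_0-\beta_1(a_l-c_1)\big)}{|\lambda|\beta_2}. \tag{B.1}$$

The second expression is $\beta_1$ times the time spent in $\{\xi_1>a_l\}$.

**Step 3: The change of slope at a grid point.** Let $\rho=0$ and $\tau=O(\varepsilon)$. A projection along a constant velocity $w$ preserves $\det(w,\cdot)$. Hence the slope of $P_s$ is the product, over all crossings, of the factors

$$\ell(u^+)/\ell(u^-).$$

Here $\ell$ is the linear form defining the line, and $u^-,u^+$ are the velocities before and after the crossing.

The orders defining $P_s$ and $P_{s+1}$ differ by exchanging the two consecutive crossings at the grid point of level $s$. Let $u_0=u+O(\varepsilon)$ be the velocity before both crossings. The two jumps of velocity are $\varepsilon w$ and $\varepsilon w'$, where $w=\operatorname{sgn}(\phi(u))\,v$ and $w'=\operatorname{sgn}(\psi(u))\,v'$.

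The slope with the $\phi$-line first, divided by the slope with the $\psi$-line first, is $D_\phi/D_\psi$, where

$$D_\ell=\frac{\ell(u_0+\varepsilon w)\,\ell(u_0+\varepsilon w')}{\ell(u_0)\,\ell(u_0+\varepsilon w+\varepsilon w')}=1+\varepsilon^2\,\frac{\ell(w)\ell(w')}{\ell(u)^2}+O(\varepsilon^3).$$

Since $\psi(u)=-K\phi(u)$, we obtain

$$D_\phi/D_\psi=1-\varepsilon^2\,\Gamma/\phi(u)^2+O(\varepsilon^3).$$

A rhombus of level above $Ki+j$ meets the line $\phi=i$ at a point with $\psi>j$. It therefore crosses this line first exactly when $\psi(u)<0$, that is, when $\phi(u)>0$. Consequently,

$$\frac{P_{s+1}'}{P_s'}=1+\gamma\varepsilon^2+O(\varepsilon^3),\qquad \gamma:=-\frac{\Gamma}{\phi(u)\,|\phi(u)|}.$$

The constant $\gamma$ is the same at every grid point.

The two affine maps agree at the initial level whose orbit passes through the grid point. That level is $s+O(\varepsilon)$. Hence $P_{s+1}-P_s=\gamma\varepsilon^2(r-s)+O(\varepsilon^3)$. Summing gives, at $\rho=0$,

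$$P_s-P_0=\frac{\gamma\varepsilon^2}{2}\Big[\big(r+\tfrac12\big)^2-\big(r-s+\tfrac12\big)^2\Big]+O(\varepsilon^3). \tag{B.2}$$

Here and below, the error estimates also hold after differentiation in $r$.

**Step 4: Tuning.** Choose the sign of $\lambda$ so that $\gamma>0$. As $\gamma$ is then proportional to $\lambda^{-2}$, we can choose $|\lambda|$ so that

$$\gamma=\frac{8}{|\lambda|\beta_1\beta_2}.$$

Neither choice affects the geometry in Step 1. By (B.1), increasing $\rho$ from $0$ to $\varepsilon^2$ now changes each $P_s$ by

$$-\frac{\gamma\varepsilon^2}{2}(r+R_0)^2+O(\varepsilon^3). \tag{B.3}$$

Since $a_1\ne a_2$, the two functions $\partial_{\tau_l}P_0$ span the affine functions of $r$. The implicit function theorem therefore gives $\tau(\varepsilon)=O(\varepsilon)$ such that

$$P_0(r;\varepsilon,\tau(\varepsilon),0)=r+\frac{\gamma\varepsilon^2}{2}\Big[(r+R_0)^2-\big(r+\tfrac12\big)^2+\tfrac1{16}\Big]. \tag{B.4}$$

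Note that the bracket is affine in $r$. Adding (B.2), (B.3) and (B.4), we find

$$P_s(r;\varepsilon,\tau(\varepsilon),\varepsilon^2)=r+\frac{\gamma\varepsilon^2}{2}\Big[\tfrac1{16}-\big(r-s+\tfrac12\big)^2\Big]+O(\varepsilon^3).$$

For small $\varepsilon$, this map has fixed points at $s-\frac34+O(\varepsilon)$ and $s-\frac14+O(\varepsilon)$. Their multipliers are $1+\gamma\varepsilon^2/4+O(\varepsilon^3)$ and $1-\gamma\varepsilon^2/4+O(\varepsilon^3)$, respectively. Both points lie in the interval where $P_s$ is the true return map.

Each $s$ thus gives one linearly repelling and one linearly stable crossing cycle. These cycles are close to distinct rhombi, so they are nested and uniformly bounded. ∎

**Proof of Theorem 2:** Fix $m,K\ge2$ and numbers $\mu_1>\dots>\mu_m>0$. Let $\phi_f(x)=x_1+\mu_fx_2$. For $f<g$ and $v,v'\in\{-e_1,e_2\}$, we have

$$|\phi_f(v)\phi_f(v')|\ge|\phi_g(v)\phi_g(v')|>0.$$

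Hence $(\phi,\psi)=(\phi_f,\phi_g)$ satisfies (4).

Choose offsets $d_f<d_f'$, and consider the $2m$ lines $\phi_f=d_f$ and $\phi_f=d_f'$. There are $M=4\binom m2$ nonparallel pairs. Each coordinate of an intersection point is a linear form in the two offsets involved, with both coefficients nonzero. For generic offsets, the $M$ intersection points therefore have distinct first coordinates and distinct second coordinates.

Surround these points by small closed squares, each meeting only its own two lines. Take the squares small enough that their projections on each axis are pairwise disjoint. Define

$$b(x)=\varepsilon\sum_{f=1}^m\sum_{i=0}^{K-1}\Big(e_1\mathbf 1_{\{\phi_f(x)<d_f+i\varepsilon^2\}}+e_2\mathbf 1_{\{\phi_f(x)>d_f'+i\varepsilon^2\}}\Big)+\big(g_1(x_2)+g_2(x_1)\big)e_1+g_3(x_1)e_2,$$

where $g_1,g_2,g_3$ are step functions to be chosen.

Near an intersection point $p$, put $x=p+\varepsilon^2\xi$. After rescaling time, $\dot x=b(x)-x$ becomes

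$$\dot\xi=b(x)-p-\varepsilon^2\xi. \tag{B.5}$$

For small $\varepsilon$, the double sum equals, on the square around $p$, a constant plus the grid term of (5). The jump vector is $-e_1$ for a line $\phi_f=d_f$, and $e_2$ for a line $\phi_f=d_f'$.

Take the data supplied by Lemma 5 at each $p$. Give $g_2$ the two tuning jumps of every square, which makes at most $2M$ jumps. On the projections of each square, prescribe $g_1$ and $g_3$ so as to produce the center in (5) and cancel all constants in (B.5). This needs one jump of each function per square.

The prescriptions are compatible because the projections are disjoint. Joining consecutive intervals needs at most one more jump of each function per square. In total, the three step functions have at most $6M$ jumps.

Equation (B.5) now coincides with (5) on every square. For small $\varepsilon$, each square thus contains $K^2$ linearly stable and $K^2$ linearly repelling cycles. By Lemma 4, the field comes from a game with at most

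$$mK+6M+3\le mK+12m^2$$

types. For large $n$, take $m=\lfloor n^{1/3}\rfloor$ and $K=\lfloor(n-12m^2)/m\rfloor$. Split a committed type, if necessary, to obtain exactly $n$ types. The number of cycles of each kind is at least

$$MK^2=2\Big(1-\frac1m\Big)(mK)^2\ge2\Big(1-\frac1m\Big)(n-13m^2)^2=2n^2-O(n^{5/3}).$$

These finitely many cycles persist in a neighborhood of the game. ∎

**Proof of the remarks:** For (i), the upper bounds follow from Lemma 1 and Theorem 1. For the lower bounds, omit the terms containing $d_f'$ in the last proof. All menus then have at most two actions, and $M=\binom m2$.

For (ii), apply Lemma 5 with $\phi=\xi_1+2\xi_2$, $\psi=\xi_1+\xi_2$ and $v=v'=e_1$. After division by $\rho$, system (5) has the form in Lemma 4, with at most $2K+4$ terms. At a rest point,

$$\rho(\xi_1-c_1)\in-\lambda\beta_2\operatorname{sgn}(\xi_2-c_2)+O(\varepsilon),\qquad \rho(\xi_2-c_2)\in\lambda\beta_1\operatorname{sgn}(\xi_1-c_1)+O(\varepsilon),$$

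where $\operatorname{sgn}0=[-1,1]$ and the errors are uniform in $\xi$. If one coordinate of $\xi-c$ is nonzero, so is the other. The two relations then give opposite signs for their product. Hence $c$ is the only possible rest point, and it is one for small $\varepsilon$. ∎

## Appendix C. Games with four actions

**Proof of Theorem 3:** We may assume $q\ge2$. Set $\varepsilon=1/q$ and $L=6q$. Let $\kappa$ be the continuous function given by

$$\kappa(x)=\begin{cases}0,&x\le-L-1,\\ \frac14\max\{-1,\min\{1,x\}\},&-L\le x\le2L-5,\\ \frac12(x-2L),&x\ge2L-4,\end{cases}$$

and affine on the two remaining intervals. Its derivative has six jumps. Consider the field

$$F(x,y,z)=\Big(-\operatorname{sgn}y,\ \ \operatorname{sgn}\big(x-\tfrac12\big)+\varepsilon\mathbf 1_{\{z>x\}},\ \ \kappa'(x)\Big).$$

It has nine switching planes. Across each of them, the jump of $F$ is parallel to a coordinate axis and tangent to the plane.

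**Step 1: The return map of $F$.** On the plane $y=0$, use the coordinates $p=x-2L$ and $\zeta=z+\kappa(x)$. Start from a point with $|p|<3$ and $|\zeta|<L-2$.

The solution first moves left with $y>0$, and then right with $y<0$. The quantity $z+\kappa(x)$ is constant on the first half of the lap, and $z-\kappa(x)$ is constant on the second. Put $G=|x-\frac12|+|y|$. Then $G$ is constant where $z<x$, and $G+\varepsilon x$ is constant where $z>x$.

We have $|\kappa(x)|\le2$ for $x\le2L+4$, and both functions $x\pm\kappa(x)$ increase strictly on $[-L,L]$. Hence each of the equations

$$x_++\kappa(x_+)=\zeta,\qquad x_--\kappa(x_-)=\zeta$$

has exactly one solution below $2L+4$. These solutions satisfy $|x_\pm|<L$ and $|x_--x_+|\le\frac12$.

On the first half of the lap, the solution crosses $z=x$ at $x_+$, and $G$ does not decrease. Initially $G>L+8$, so the left turn occurs at $x<-L-1$, where $\kappa=0$. Thus $z=\zeta+\kappa(x)$ on the second half.

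During that half, $G$ falls at most $\varepsilon/2$ below its initial value. The solution therefore recrosses $z=x$ at $x_-$ before it turns again. Over the whole lap, $G$ changes by $\varepsilon(x_+-x_-)$. The return map is consequently

$$p'=p-\varepsilon f(\zeta),\qquad \zeta'=\zeta+2\kappa(2L+p')=\zeta+p', \tag{C.1}$$

where $f(\zeta)=x_--x_+$. Solving for $x_\pm$ gives

$$f(\zeta)=\tfrac8{15}\zeta\quad\text{for }|\zeta|\le\tfrac34,\qquad f(\zeta)=\tfrac12\operatorname{sgn}\zeta\quad\text{for }|\zeta|\ge\tfrac54.$$

**Step 2: Periodic orbits.** For each $N\in\{6q+1,\dots,7q\}$, define

$$\zeta_j=\tfrac{\varepsilon}{4}\,j(N-j)\quad(0\le j\le N),\qquad \zeta_{j+N}=-\zeta_j,\qquad p_j=\zeta_j-\zeta_{j-1}.$$

Then $\zeta_j=0$ when $N$ divides $j$, and $|\zeta_j|\ge\frac32$ otherwise. Also $|\zeta_j|\le49q/16<L-2$ and $|p_j|\le\frac74$. Taking second differences gives

$$\zeta_{j+1}-2\zeta_j+\zeta_{j-1}=-\varepsilon f(\zeta_j).$$

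Hence $(\zeta_j,p_j)$ is an orbit of (C.1) with least period $2N$.

The corresponding closed orbit of $F$ meets $z=x$ only where $x=0$ or $1<|x|<L$. It therefore crosses the switching planes one at a time. All crossings are transversal, since $|\dot x|=1$, $|\dot y|\ge1-\varepsilon$, and $|\dot z|\le\frac14$ for $|x|<L$. We have obtained $q$ distinct crossing cycles.

In the coordinates $(\zeta,p)$, the derivative of (C.1) over one period is $J^2$, where

$$J=\begin{pmatrix}1&N\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-8\varepsilon/15&1\end{pmatrix}.$$

Here $\det J=1$ and $\operatorname{tr}J=2-8\varepsilon N/15\in(-2,0)$. Thus $J^2$ has nonreal eigenvalues of modulus one.

**Step 3: Dissipation.** Consider $\dot X=F(X)-\rho X$ for small $\rho>0$. None of the multipliers above equals one, so the $q$ cycles persist. Their multipliers remain nonreal.

By Liouville's formula, a passage of duration $t$ between two switching planes multiplies the flux measure by $e^{-3\rho t}$. The flux measure is the same on both sides of each plane, because the jump of $F$ is tangent to it. The product of the two multipliers of a cycle of period $T$ is therefore $e^{-3\rho T}$. They are complex conjugates, so both have modulus below one.

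After rescaling time, the equation becomes $\dot X=F(X)/\rho-X$. Lemma 4 realizes it with nine two-action types and four committed types. The cycles persist in a neighborhood of this game. ∎

## Appendix D. Stochastic approximation proof

**Proof of Theorem 4:** Let $C$ be a linearly stable crossing cycle. The conditional mean of $e_{A(t+1)}$ lies in $B(W(t))$. Let $U_{t+1}$ be its bounded martingale difference, and put

$$\Delta_t=\sup_{t'\ge t}\Big|\sum_{j=t+1}^{t'}U_j/j\Big|.$$

The series converges almost surely, so $\Delta_t\to0$. By Doob's inequality, the conditional second moment of $\Delta_t$, given the first $t$ turns, is $O(1/t)$ uniformly.

Let $\widetilde W$ be the linear interpolation of $W$ on the time scale $\sum_{j\le t}1/j$. We use the following standard approximation property, which underlies [6]. For all $S,\eta>0$ there is $\delta>0$ such that, if $t\ge1/\delta$ and $\Delta_t\le\delta$, then on every interval of length $S$ after turn $t$, the path $\widetilde W$ stays within $\eta$ of some solution of (2). Indeed, a sequence of counterexamples with $\delta\to0$ would have a uniformly convergent subsequence. Its limit would solve (2), because $B$ is bounded and has closed graph and convex values.

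The return map contracts near $C$. We can therefore choose $\eta>0$ such that solutions starting within $3\eta$ of $C$ converge to it uniformly. Choose $S$ so that they are within $\eta$ of $C$ at time $S$, and take the corresponding $\delta$.

Every finite sequence of actions has positive probability, because of the committed types. Hence, for large $t$, the event

$$\{\operatorname{dist}(W(t),C)<\eta,\ \ \Delta_t\le\delta\}$$

has positive probability. On this event, if $\widetilde W$ begins an interval of length $S$ after turn $t$ within $2\eta$ of $C$, it also ends it within $2\eta$. By induction, it is within $2\eta$ of $C$ at an infinite sequence of times spaced $S$ apart.

Since $\Delta_{t'}\to0$, the approximation property eventually applies with arbitrarily long intervals and arbitrarily small errors. Uniform attraction then gives $\operatorname{dist}(W(t'),C)\to0$. Finally, solutions starting close to $C$ follow it through a full period. Every point of $C$ is therefore a limit point of $W$. ∎
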